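# The Threshold for Decaying Sensitivity of Nonzero Solutions in a Class of Nonlinear Optimal Control Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider identical control-affine agents with decoupled dynamics, coupled by a quadratic cost whose state weight has spectrum in $[\mu,M]$. The agent is null-controllable and has a controllable linearization. Grüne and Sperl showed that a local perturbation of the zero solution decays exponentially with the graph distance. We determine when this holds at every optimal trajectory, uniformly over all such networks, with a prefactor that may depend on the reference control at the perturbed node. It holds if and only if $\mu>\mu_*$, where $\mu_*\in[0,\infty]$ is the convexity defect of the control energy of one agent. The same number governs the optimal value function. For $\mu\ge\mu_*$, it has separable approximations of dimension-independent relative accuracy on every graph. For $\mu<\mu_*$, there are networks of bounded degree on which a fixed accuracy per agent requires terms that involve a fixed fraction of all agents. Unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, neural networks of polynomial size then fail as well.

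*Keywords:* optimal control, interconnected nonlinear systems, decaying sensitivity, separable approximation, curse of dimensionality

## 1. Introduction

Distributed methods for large optimal control problems rely on the expectation that distant subsystems hardly affect each other's optimal behavior. When this holds with constants independent of the number of subsystems, the global problem can be replaced by local ones. Sperl et al. (2023, 2026) made this precise for optimal value functions. Assuming decaying sensitivity and a growth bound on the graph, they construct separable approximations and represent them by neural networks. One would therefore like to read off from the subsystems whether sensitivities decay.

For linear–quadratic problems, sufficient conditions are given by Shin et al. (2023), Zhang et al. (2023) and Göttlich et al. (2025). Decay is also known in convex network optimization (Rebeschini and Tatikonda, 2019) and for certain sparse games (Cirant and Redaelli, 2026). For nonlinear programs, Shin et al. (2022) prove decay near a reference solution at which second-order conditions and a constraint qualification are assumed.

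The closest work to ours is Grüne and Sperl (2026). For decoupled nonlinear dynamics and a positive definite quadratic cost, they obtain decay for globally optimal trajectories from exponential null-controllability alone. Their reference trajectory is the zero solution, and they name nonzero references as an open direction. Approximating a value function requires this case, since there all agents are away from the origin at once.

In this work, we settle the question for identical control-affine agents that are null-controllable and have a controllable linearization. As in Grüne and Sperl (2026), we ask for estimates that depend on the coupling matrix only through its spectral bounds $\mu$ and $M$. The answer is determined by one number $\mu_*$ attached to a single agent. Uniform exponential decay holds exactly for $\mu>\mu_*$, and uniform separable approximation is possible exactly for $\mu\ge\mu_*$. Below the threshold, suitable networks transmit a perturbation over any distance without attenuation, however close $M$ is to $\mu$ and however small the initial value of each agent is. The vehicle model of Grüne and Sperl has $\mu_*=0$, saturating drag gives a finite positive value, and the pendulum has $\mu_*=\infty$.

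Above the threshold, we show that a feedback transformation makes the agent linear, and then use standard proximal gradient estimates (Beck and Teboulle, 2009). The main part of the paper is the converse. It turns an arbitrary failure of convexity into a finite network with two symmetric optimal modes, from which Ising models can be assembled. Its first step adapts a classical argument on Chebyshev sets (Asplund, 1969).

Hardness results for whole classes of static objectives are known for finite domains (Thapper and Živný, 2016), concave penalties (Chen et al., 2017) and product states (Kallaugher et al., 2024). A decay threshold that is also a computational threshold is familiar from the hard-core model (Weitz, 2006; Sly, 2010). In our problem the variables are trajectories, the cost is positive definite, and only initial values are available as inputs.

Section 2 describes the problem class and Section 3 states the results, which are proved in Section 4. Section 5 computes the threshold in examples, and Section 6 concludes.

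## 2. Setting

### 2.1 Dynamics and Norm Conventions

The agents $i\in\mathcal V=\{1,\dots,s\}$ obey
$$\dot x_i=f(x_i)+G(x_i)u_i,\qquad x_i(0)=x_{0,i}\in\mathbb R^n,\tag{1}$$
with controls $u_i\in L_2(0,\infty;\mathbb R^m)$. Throughout, $f$ and $G$ have locally Lipschitz first derivatives, $f(0)=0$, and $G(\xi)$ has rank $m$ for all $\xi$. We assume that solutions exist for all $t\ge0$, and that on each finite interval they are uniformly bounded for bounded sets of initial values and controls. We put $F=Df(0)$ and $B=G(0)$.

Euclidean and spectral norms are written $|\cdot|$. The symbols $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ always refer to $L_2(0,\infty)$, and $H=L_2(0,\infty;\mathbb R^n)$. Matrices act on functions pointwise in time, and ${}^+$ denotes the pseudoinverse. For $\mathcal W\subseteq\mathcal V$, the vector $x_{\mathcal W}$ collects the components in $\mathcal W$.

### 2.2 Optimal Control Problem

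Fix a symmetric matrix $R\succ0$, numbers $0<\mu<M$, and a closed ball $\Omega\subset\mathbb R^n$ of positive radius centered at $0$. We minimize
$$J(x_0,u)=\int_0^\infty x^TQx+\sum_{i=1}^s u_i^TRu_i\;dt,\tag{2}$$
and denote the optimal value by $V(x_0)$. A symmetric matrix $Q$, for any number $s$ of agents, is *admissible* if $\mu I\preceq Q\preceq MI$. Distinct nodes $i,j$ are adjacent if the block $Q_{ij}$ is nonzero, and $d_{\mathcal G}$ is the resulting graph distance.

For $\xi\in\mathbb R^n$ and $y\in H$, define the *control energy*
$$A_\xi(y)=\int_0^\infty v^TRv\,dt$$
if $y$ is the trajectory of one agent with initial value $\xi$ and control $v\in L_2$. Such a control is unique. If there is none, set $A_\xi(y)=\infty$. The optimal trajectories are the minimizers over $H^s$ of
$$E(x)=\sum_{i=1}^sA_{x_{0,i}}(x_i)+\langle x,Qx\rangle-2\langle p,x\rangle\tag{3}$$
with $p=0$. A *forcing* $p\in H^s\setminus\{0\}$ occurs only inside the proofs.

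### 2.3 Problem Formulation

**Definition 1.** The problem class has *decaying sensitivity* if there are $\rho\in(0,1)$ and a nondecreasing function $S:[0,\infty)\to[0,\infty)$ with the following property. Let $Q$ be admissible, and let $x_0,y_0\in\Omega^s$ differ only at the node $i^*$. Then all corresponding optimal trajectories $x^*,y^*$ satisfy
$$\|y^*_{\mathcal W}-x^*_{\mathcal W}\|\le S(\|u^*_{i^*}\|)\,\rho^{d_{\mathcal G}(i^*,\mathcal W)}\,|y_{0,i^*}-x_{0,i^*}|\tag{4}$$
for all $\mathcal W\subseteq\mathcal V$, where $u^*$ is the control of $x^*$.

For $x_0=0$ we have $u^*=0$, and (4) takes the form of the estimate of Grüne and Sperl (2026).

We also ask whether $V$ has simple approximations. A function of $x_0$ is *$d$-separable* if it is a finite sum of functions that each depend on at most $d$ of the $x_{0,i}$. The number of terms is not restricted. ReLU networks are feedforward and have rational parameters. Their *size* is the number of neurons plus the total bit length of the nonzero parameters.

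## 3. Main Result

**Assumption 2.** The pair $(F,B)$ is controllable, and for each $\xi\in\mathbb R^n$ there is $y\in H$ with $A_\xi(y)<\infty$.

The threshold is
$$\mu_*=\inf\{\nu\ge0:\ A_0+\nu\|\cdot\|^2\text{ is convex on }H\}\in[0,\infty].$$
It depends only on $f$, $G$ and $R$. A finite infimum is attained, because pointwise limits of convex functions are convex.

**Theorem 3.** *Under Assumption 2, the problem class has decaying sensitivity if and only if $\mu>\mu_*$. Moreover:*

*(a) If $\mu>\mu_*$, optimal trajectories are unique and (4) holds with*
$$\rho=\frac{M-\mu}{M-\mu_*}.\tag{5}$$
*On graphs with a common polynomial bound on the growth of balls, $S$ can be taken constant.*

*(b) If $\mu<\mu_*$, there are $c,K>0$ such that the following holds for every $L\ge1$. There is an admissible network consisting of groups $\mathcal W_0=\{i^*\},\mathcal W_1,\dots,\mathcal W_L$ of at most $K$ nodes, with edges only within a group or between consecutive groups. For two initial values in $\Omega^s$ that differ only at $i^*$, all optimal solutions satisfy*
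$$\|u^*_{i^*}\|\le K,\qquad\|y^*_{\mathcal W_L}-x^*_{\mathcal W_L}\|\ge c.$$

In particular, the estimate for the zero solution extends to all optimal trajectories, for all $0<\mu<M$, exactly when $A_0$ is convex. The second theorem concerns the value function.

**Theorem 4.** *Let Assumption 2 hold.*

*(a) Let $\mu\ge\mu_*$ and let $\rho\le1$ be given by (5). For each admissible $Q$ and $l\ge1$ there are functions $\Psi_i$, depending only on the $x_{0,j}$ with $d_{\mathcal G}(i,j)\le l$, such that*
$$0\le\sum_{i=1}^s\Psi_i-V\le\frac M\mu\min\Big\{\rho^{2l-2},\frac1l\Big\}V\quad\text{on }\mathbb R^{ns}.\tag{6}$$
*If the graph has degree at most $\Delta$ and $\varepsilon>0$, a ReLU network of size at most $K_{\varepsilon,\Delta}\,s$ approximates $V$ on $\Omega^s$ with error at most $\varepsilon s$. The constant does not depend on $s$ or $Q$.*

*(b) Let $\mu<\mu_*$. There are $c,K>0$ such that, for infinitely many $s$, some admissible network of degree at most $K$ satisfies*
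$$\sup_{\Omega^s}|V-\Psi|\ge cs\quad\text{for every $cs$-separable }\Psi.$$
*If the value functions of all admissible networks of degree at most $K$ can be approximated on $\Omega^s$ with error $cs$ by ReLU networks of size polynomial in $s$, then $\mathrm{NP}\subseteq\mathrm{P/poly}$.*

**Remark 5 (Scope of the Bounds).** Estimate (6) needs no condition on the graph. The negative statements hold for every agent with $\mu_*>\mu$, but for constructed networks and initial values. They make no claim about a prescribed graph. The constants $c$ and $K$ depend on the agent and on $R,\mu,M,\Omega$, and they are not explicit. In the borderline case $\mu=\mu_*$, our counterexample to (4) uses graphs of unbounded degree.

## 4. Proof of the main result

Assumption 2 is in force throughout. Subsections 4.2 and 4.3 prepare the positive statements, and Subsections 4.4 and 4.5 prepare the negative ones. The theorems are proved in Subsections 4.6 and 4.7.

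### 4.1 Existence and stability of minimizers

For an energy (3), we call $X(x)=E(x)-\inf E$ the *excess* of $x$.

**Lemma 6.** *Each $A_\xi$ is weakly sequentially lower semicontinuous. For an energy (3) with $Q\succ0$, the following holds.*

*(a) Every minimizing sequence has a subsequence that converges in norm to a minimizer. In particular, the set of minimizers is nonempty and compact.*

*(b) If $E_\tau$ differs from $E$ by at most $\tau(1+\|x\|^2)$, then minimizers of $E_\tau$ form a minimizing family for $E$ as $\tau\to0$.*

*(c) Let $C$ be a matrix and $D$ a finite set such that $\operatorname{dist}(Cx,D)<\eta$ for all minimizers $x$. Then there is $\Lambda>0$ with*
$$\operatorname{dist}(Cx,D)^2\le\eta^2+\Lambda X(x)\quad\text{for all }x.$$

**Proof.** Let $y^k\rightharpoonup y$ with $A_\xi(y^k)$ bounded. On finite intervals, $y^k$ is uniformly bounded and $\dot y^k$ is bounded in $L_2$. Along a subsequence, $y^k\to y$ locally uniformly and the controls converge weakly. Since (1) is affine in the control, the limits solve (1). Weak lower semicontinuity of the norm gives the first assertion.

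A minimizing sequence for $E$ is bounded, so a subsequence converges weakly, and its limit is a minimizer. Each term of (3) is weakly lower semicontinuous and their sum converges to its value at the limit. Hence each term does. Convergence of $\langle x,Qx\rangle$ together with weak convergence gives norm convergence, which proves (a).

For (b), let $x^\tau$ minimize $E_\tau$ and let $\bar x$ minimize $E$. Then $X(x^\tau)\le\tau(2+\|x^\tau\|^2+\|\bar x\|^2)$. As $X$ grows at least quadratically, $x^\tau$ stays bounded and $X(x^\tau)\to0$.

For (c), quadratic growth gives $\operatorname{dist}(Cx,D)^2\le K(1+X(x))$ for some $K$. By (a), $X$ has a positive lower bound on the set where $\operatorname{dist}(Cx,D)\ge\eta$. These two facts give the claim. ∎

### 4.2 Structure of the agent and the initial perturbation

A finite threshold forces the agent to have the same trajectories as its linearization.

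**Lemma 7.** *Let $\mu_*<\infty$. Then*
$$f(\xi)+\operatorname{im}G(\xi)=F\xi+\operatorname{im}B\quad\text{for all }\xi\in\mathbb R^n.\tag{7}$$
*Moreover, there is a function $\psi$ with locally Lipschitz derivative such that*
$$(\xi,y)\mapsto\psi(\xi)+A_\xi(y)+\mu_*\|y\|^2\quad\text{is convex on }\mathbb R^n\times H.\tag{8}$$

**Proof.** Let $Z$ be the closed set on which (7) holds. Suppose that $\xi$ is reached from $0$ at time $t_0$. Continue with a constant control $v$ for one unit of time, and then use Assumption 2. This gives a trajectory $y$ with $A_0(y)<\infty$.

By convexity, $A_0(\lambda y)<\infty$ for $0<\lambda<1$. Let $\Pi(\zeta)$ be the orthogonal projection onto $(\operatorname{im}G(\zeta))^\perp$. Taking the right derivative of the trajectory $\lambda y$ at $t_0$ yields
$$\Pi(\lambda\xi)\big(f(\xi)+G(\xi)v-\lambda^{-1}f(\lambda\xi)\big)=0.$$
Letting $\lambda\to0$ shows $f(\xi)+G(\xi)v\in F\xi+\operatorname{im}B$ for every $v$. Both sides of (7) have dimension $m$, so every reachable state lies in $Z$.

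Now let $\xi$ be arbitrary. Choose a continuous $w$ that steers $\dot z=Fz+Bw$ from $0$ to $\xi$ in time $1$. On the open set $O\supseteq Z$ where $B^+G$ is invertible, apply to (1) the feedback
$$v=(B^+G(y))^{-1}\big(w(t)+B^+(Fy-f(y))\big).$$
The maximal solution in $O$ starting at $0$ consists of reachable states, so it lies in $Z$. There the closed-loop equation is $\dot y=Fy+Bw$, so $y=z$. The solution thus stays in the compact set $z([0,1])\cap Z\subset O$ and exists up to time $1$. Hence $\xi\in Z$.

By (7), every solution of $\dot y=Fy+Bw$ solves (1) with the control
$$\kappa(y,w)=G(y)^+(Fy+Bw-f(y)).$$
By controllability, we can choose the pair $(z,w)=(z_\xi,w_\xi)$ above to depend linearly on $\xi$. Put
$$\psi(\xi)=\int_0^1\kappa(z_\xi,w_\xi)^TR\,\kappa(z_\xi,w_\xi)+\mu_*|z_\xi|^2\,dt.$$
The concatenation of $z_\xi$ and $y$ is a linear function of $(\xi,y)$. The function (8) is its composition with the convex function $A_0+\mu_*\|\cdot\|^2$. ∎

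Similarly, let $\ell_\xi$ be a trajectory of the linearization that goes from $\xi$ to $0$ in time $1$ and vanishes afterwards. We choose it and its bounded control linearly in $\xi$. Using $\ell_{x_{0,i}}$ at every node shows that, for $\mu_*<\infty$,
$$V\le K_0s\quad\text{on }\Omega^s,\tag{9}$$
with $K_0$ independent of $s$ and $Q$.

**Lemma 8.** *Let $\mu>\mu_*$. Then optimal trajectories are unique. There is a nondecreasing $S$, independent of $s$ and $Q$, such that in the situation of Definition 1*
$$\|y^*-x^*\|\le S(\|u^*_{i^*}\|)\,|y_{0,i^*}-x_{0,i^*}|.$$

**Proof.** Let $\Theta(\zeta,x)$ be $\psi(\zeta)$ plus the unforced energy (3), with the initial value at $i^*$ replaced by $\zeta$. By (8), $\Theta-(\mu-\mu_*)\|x\|^2$ is jointly convex. This gives uniqueness.

Put $\xi=x_{0,i^*}$ and $\delta=y_{0,i^*}-\xi$. Let $h\in H^s$ equal $\ell_\delta$ at $i^*$ and vanish elsewhere. We use in turn the optimality of $x^*$, convexity, and the optimality of $y^*$:
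$$\begin{aligned}2\Theta(\xi,x^*)&\le2\Theta\big(\xi,\tfrac12(y^*+x^*-h)\big)\\&\le\Theta(\xi+\delta,y^*)+\Theta(\xi-\delta,x^*-h)-\tfrac{\mu-\mu_*}2\|y^*-x^*+h\|^2\\&\le\Theta(\xi+\delta,x^*+h)+\Theta(\xi-\delta,x^*-h)-\tfrac{\mu-\mu_*}2\|y^*-x^*+h\|^2.\end{aligned}$$
Since $\|h\|=O(|\delta|)$, it remains to bound the second difference of $\Theta$ in the direction $(\delta,h)$ by a multiple of $|\delta|^2$.

The function $\psi$ contributes $O(|\delta|^2)$, and the quadratic term contributes $2\langle h,Qh\rangle\le2M\|h\|^2$. The control energy changes only at $i^*$ and only on $[0,1]$. On this interval, the supremum of $|x^*_{i^*}|$ and the $L_2$-norm of $w=B^+(\dot x^*_{i^*}-Fx^*_{i^*})$ are bounded in terms of $\|u^*_{i^*}\|$. The integrand $\kappa^TR\kappa$ is a quadratic polynomial in $w$ whose coefficients have locally Lipschitz derivatives. Its second difference is therefore at most $K(1+|w|^2)|\delta|^2$, with $K$ bounded in terms of $\|u^*_{i^*}\|$. Integration completes the proof. ∎

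### 4.3 A local iteration

Let $\mu\ge\mu_*$. By (8), the function $y\mapsto A_\xi(y)+M\|y\|^2-2\langle p,y\rangle$ remains convex after subtracting $(M-\mu_*)\|y\|^2$. It has a unique minimizer $T_\xi(p)$. Adding the strong convexity inequalities at two such minimizers gives
$$\|T_\xi(p)-T_\xi(p')\|\le\frac{\|p-p'\|}{M-\mu_*}.\tag{10}$$
Put $\bar Q=MI-Q$, so that $0\preceq\bar Q\preceq(M-\mu)I$, and define
$$x^0=0,\qquad x^{l+1}_i=T_{x_{0,i}}\big((\bar Qx^l)_i\big).\tag{11}$$

**Lemma 9.** *Every optimal trajectory $x^*$ is a fixed point of (11). For $l\ge1$, we have $\|x^l-x^*\|\le\rho^l\|x^*\|$ and*
$$E(x^l)-V(x_0)\le\frac M\mu\min\Big\{\rho^{2l-2},\frac1l\Big\}V(x_0).$$

**Proof.** The iterate $x^{l+1}$ is the unique minimizer of $E(y)+\langle y-x^l,\bar Q(y-x^l)\rangle$. Hence $x^*$ is a fixed point and $E(x^l)$ is nonincreasing. By (10), the iteration has Lipschitz constant $\rho$, which gives the first estimate. Comparing $x^{l+1}$ with $y=x^*$ and using strong convexity yields
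$$E(x^{l+1})-V(x_0)\le(M-\mu)\|x^l-x^*\|^2-(M-\mu_*)\|x^{l+1}-x^*\|^2.$$
Note that $\mu\|x^*\|^2\le V(x_0)$. Dropping the last term gives the geometric bound. Summing over the first $l$ steps gives the bound with $1/l$. ∎

### 4.4 Agents as signal sources

We now show that additional agents with small initial values can imitate any forcing. Let $\mathcal I$ be the closed middle third of $[\mu,M]$. For $\nu\in\mathcal I$, let $P_\nu$ be the stabilizing solution of
$$F^TP+PF-PBR^{-1}B^TP+\nu I=0,$$
and put $F_\nu=F-BR^{-1}B^TP_\nu$.

**Lemma 10.** *(a) Let $y^\delta$ be any optimal trajectory of a single agent with $Q=\nu I$ and initial value $\delta\xi$. Then $y^\delta/\delta\to\exp(tF_\nu)\xi$ in $H$ as $\delta\downarrow0$.*

*(b) The functions $U\exp(tF_\nu)\xi$, with $U\in\mathbb R^{n\times n}$, $\nu\in\mathcal I$ and $\xi\in\mathbb Q^n$, span a dense subspace of $H$.*

**Proof.** (a) Consider any state-control pair $(y,v)$ starting at $\delta\xi$ with cost $O(\delta^2)$. While $|y|\le1$, we have $\frac d{dt}|y|^2\le K(|y|^2+|v|^2)$. Hence $\sup|y|=O(\delta)$, and the remainder $r=\dot y-Fy-Bv$ satisfies $\|r\|=O(\delta^2)$. Also $y(t)\to0$, because $y,\dot y\in L_2$.

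With $w=v+R^{-1}B^TP_\nu y$, completing the square shows that the cost equals
$$\delta^2\xi^TP_\nu\xi+\langle w,Rw\rangle+2\langle P_\nu y,r\rangle.$$
The last term is $O(\delta^3)$. The feedback $w=0$ is locally exponentially stabilizing, so its cost is $O(\delta^2)$. Comparing with it shows that every optimal pair has $\|w\|^2=O(\delta^3)$. The claim follows because $\dot y=F_\nu y+Bw+r$ and $F_\nu$ is Hurwitz.

(b) The Riccati equation gives
$$\operatorname{tr}F_\nu^2=\operatorname{tr}F^2+\nu\operatorname{tr}(BR^{-1}B^T),$$
which is strictly increasing in $\nu$. So the eigenvalues of the matrices $F_\nu$ form an uncountable subset of the open left half-plane. Let $q\in H$ be orthogonal to all the given functions. Then each component $q_j$ is orthogonal to each entry of $\exp(tF_\nu)$. Thus the holomorphic function $\lambda\mapsto\int_0^\infty q_j(t)\exp(\lambda t)\,dt$ vanishes at all these eigenvalues. It vanishes identically, so $q=0$. ∎

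**Lemma 11.** *Let $p_+,p_-\in H^s$ and $\tau>0$. There are finitely many uncoupled agents with weights $\nu I$, $\nu\in\mathcal I$, a matrix $U$ with $|U|\le\tau$, and two choices of rational initial values in $\Omega$, whose excess functions $X_\pm$ satisfy*
$$\Big|\min_y\big(X_\pm(y)-2\langle Uy,x\rangle\big)+2\langle p_\pm,x\rangle\Big|\le\tau(1+\|x\|^2)\quad\text{for all }x\in H^s.\tag{12}$$

We call these agents *sources*.

**Proof.** By Lemma 10, there are uncoupled agents with small rational initial values and a matrix $U_0$ such that $\|U_0y-p_+\|<\tau$ for all their optimal trajectories $y$. Add a second family for $p_-$ and extend $U_0$ accordingly. An agent with initial value $0$ has only the zero optimal trajectory, so either family can be turned off through its initial values.

Let $X^0_\pm$ be the resulting excess functions. Lemma 6(c) gives $\|U_0y-p_\pm\|^2\le\tau^2+\Lambda X^0_\pm(y)$. By Young's inequality,
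$$2|\langle U_0y-p_\pm,x\rangle|\le\tau(1+\|x\|^2)+\frac\Lambda\tau X^0_\pm(y).$$
Take $N$ copies of this collection and put $U=\frac1N(U_0,\dots,U_0)$. For large $N$, we have $|U|=|U_0|/\sqrt N\le\tau$ and $N\ge\Lambda/\tau$. Averaging the last inequality over the copies gives
$$2|\langle Uy-p_\pm,x\rangle|\le\tau(1+\|x\|^2)+X_\pm(y).$$
This yields the lower bound in (12). Choosing $y$ with $X_\pm(y)=0$ yields the upper bound. ∎

### 4.5 Construction of a switch

In this subsection $\mu<\mu_*$. The first step produces more than one minimizer.

**Lemma 12.** *Let $\mu<\nu<\min\{M,\mu_*\}$ and $\Phi=A_0+\nu\|\cdot\|^2$. For some $p\in H$, the function $\Phi-\langle p,\cdot\rangle$ has at least two minimizers.*

**Proof.** Suppose that the minimizer $x(p)$ is always unique. By Lemma 6(a) and (b), it is continuous in $p$. The convex conjugate $\Phi^*$ satisfies
$$\langle q-p,x(p)\rangle\le\Phi^*(q)-\Phi^*(p)\le\langle q-p,x(q)\rangle,$$
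so it is differentiable with gradient $x(p)$.

Let $\Phi^{**}(y)<\infty$ and $\varepsilon>0$. The continuous, strongly concave function $\langle p,y\rangle-\Phi^*(p)-\frac\varepsilon2\|p\|^2$ has a maximizer $p_\varepsilon$, and $y-x(p_\varepsilon)=\varepsilon p_\varepsilon$. Therefore
$$\Phi^{**}(y)\ge\langle p_\varepsilon,y\rangle-\Phi^*(p_\varepsilon)=\Phi(x(p_\varepsilon))+\varepsilon^{-1}\|y-x(p_\varepsilon)\|^2.$$
Since $\Phi\ge0$, we get $x(p_\varepsilon)\to y$ as $\varepsilon\to0$. Lower semicontinuity gives $\Phi(y)\le\Phi^{**}(y)$. Hence $\Phi=\Phi^{**}$ is convex, contradicting $\nu<\mu_*$. ∎

These minimizers may form a continuum, for example when the agent has a rotational symmetry. The next lemma extracts exactly two points from it. For $D\subset H$ and $q\in H$, put
$$D[q]=\{d\in H:\ q+d\in D,\ q-d\in D\}.$$
This set is symmetric about $0$, and it is compact if $D$ is.

**Lemma 13.** *Let $D=-D$ be compact and contain a nonzero point. There are $k\ge0$ and $q_1,\dots,q_k\in H$ such that $D[q_1]\cdots[q_k]$ has exactly two points $\pm e\ne0$ of maximal norm.*

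**Proof.** Let $\hat D$ be the set of points of maximal norm $r$ in $D$. For $d\in D[q]$, the parallelogram law gives $\|d\|^2\le r^2-\|q\|^2$, with equality exactly if $d\in\hat D[q]$. Thus $\hat D[q]$, if nonempty, is the set of points of maximal norm in $D[q]$. We may therefore assume that $D$ lies on the sphere of radius $r>0$ about $0$. All derived sets then lie on spheres about $0$, and we must reach a two-point set.

Suppose first that some set $D'$ derived from $D$ is disconnected. Split it into two disjoint nonempty compact parts. Let $a,b$ be a closest pair from different parts, and put $q=(a+b)/2$. Every $d\in D'[q]$ has norm $\|a-b\|/2$. So $y=q+d\in D'$ satisfies
$$\|y-a\|^2+\|y-b\|^2=\|a-b\|^2.$$
If $y\notin\{a,b\}$, both distances are less than $\|a-b\|$. This is impossible whichever part contains $y$. Hence $D'[q]=\{\pm(a-b)/2\}$, as required.

Suppose now that all derived sets are connected. Let $k$ be a power of two and $D_0=D$. We construct nonempty sets $D_j=D_{j-1}[q_j]$ on spheres of radius $r\sqrt{1-j/k}$, for $j=1,\dots,k$. Fix $a\in D_{j-1}$. On the connected symmetric set $D_{j-1}$, the function $b\mapsto\|a+b\|/2$ takes the values $0$ and $\|a\|\ge r/\sqrt k$. We can thus choose $b$ so that $q_j=(a+b)/2$ has norm $r/\sqrt k$. Then $(a-b)/2\in D_j$.

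We have $D_k=\{0\}$ and $D_j\pm q_j\subseteq D_{j-1}$. So all sums $\sum_j\pm q_j$ lie in $D$. They all have the same norm, which forces the $q_j$ to be orthogonal. Taking the signs from the rows of a Hadamard matrix gives $k$ orthogonal vectors of norm $r$ in $D$. For large $k$, this contradicts compactness. ∎

A network is *strict* if $\mu I\prec Q\prec MI$. An *output* is a function $o=Cx\in H$ with a constant matrix $C$.

**Proposition 14.** *For each $\gamma>0$ there are $\Lambda>0$ and two strict unforced networks with outputs and with rational initial values in $\Omega$:*

- *a **switch**, with one fixed initial value, whose trajectories are assigned signs $\sigma=\pm1$ so that both signs occur among its minimizers;*
- *an **input**, consisting of one node with two possible initial values, whose labels $\sigma=\pm1$ are the signs of its trajectories.*

*For any two trajectories, at least one of which belongs to the switch, the outputs, signs and excesses satisfy*
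$$|\langle o,o'\rangle-\sigma\sigma'|\le\gamma+\Lambda(X+X').\tag{13}$$

**Proof.** *Step 1: a symmetric forced network.* Given a strict forced network with energy $E$ and output matrix $C$, let $D$ be the set of outputs of its minimizers. Join two copies using
$$E(x)+E(x')+\theta\|Cx+Cx'-2q\|^2,\qquad\text{with output }\tfrac12(Cx-Cx').$$
Up to an additive constant, this is again a strict forced network for small $\theta\ge0$. For $\theta=0$, the outputs of its minimizers form the set $(D-D)/2$. For $\theta>0$, they form exactly $D[q]$, provided this set is nonempty, because all three terms can then be minimized at once.

Start with the single agent of Lemma 12 and $C=I$. Apply the construction once with $\theta=0$, and then with $\theta>0$ and the points $q_j$ from Lemma 13. We obtain a strict forced network $(E,C)$ with zero initial value whose optimal outputs of maximal norm are exactly $\pm e$. Scale $C$ so that $\|e\|=1$. The exchange $\pi$ of the last two copies preserves $Q$ and $p$, and $C\pi=-C$.

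*Step 2: selecting $\pm e$.* Fix $\eta\in(0,1)$ and put $E_1=E-\theta'\|Cx\|^2$ for small $\theta'>0$. Comparison with a minimizer of $E$ with output $e$ shows that every minimizer of $E_1$ has $\|Cx\|\ge1$. By Lemma 6(a) and (b), for small $\theta'$ all minimizers of $E_1$ satisfy
$$\operatorname{dist}(Cx,\{\pm e\})<\eta.\tag{14}$$
Fix such a $\theta'$, small enough that $E_1$ is strict.

*Step 3: removing the forcing.* Apply Lemma 11 with $p_\pm=p$. Since $\pi p=p$, evaluating (12) at $(x+\pi x)/2$ shows that we may replace $U$ by $(U+\pi U)/2$. Add the sources to the network, and replace the term $-2\langle p,x\rangle$ in $E_1$ by $-2\langle Uy,x\rangle$.

The new network is unforced, and it is strict for small $\tau$. After minimization over $y$, its energy differs from $E_1$ by a constant and an error of at most $\tau(1+\|x\|^2)$. By Lemma 6(a) and (b), its minimizers satisfy (14) for small $\tau$. This network is the switch. Define $\sigma$ so that $\sigma e$ is a point of $\{\pm e\}$ nearest to the output. The map $(x,y)\mapsto(\pi x,y)$ preserves the energy and negates the output, so both signs occur among the minimizers.

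*Step 4: the input.* By Lemma 10(b), there is $g=U'\exp(tF_\nu)\xi$ with $\langle g,e\rangle=1$. It is independent of $\eta$, and $\|g\|\ge1$. The input is one agent with weight $\nu I$, initial value $\sigma\delta\xi$ and output matrix $U'/\delta$. For small rational $\delta>0$, all its optimal outputs are at distance less than $\eta$ from $\sigma g$, by Lemma 10(a).

Let $r$ denote $\|o-\sigma e\|$ for the switch and $\|o-\sigma g\|$ for the input. Lemma 6(c) gives $r^2\le\eta^2+\Lambda_0X$ in both cases. Hence
$$\begin{aligned}|\langle o,o'\rangle-\sigma\sigma'|&\le\|g\|(r+r')+rr'\le\|g\|\Big(\eta+\frac{r^2+r'^2}\eta\Big)\\&\le\|g\|\Big(3\eta+\frac{\Lambda_0}\eta(X+X')\Big).\end{aligned}$$
Choosing $\eta\le\gamma/(3\|g\|)$ proves (13). ∎

For $\gamma=1/4$, expanding the square and applying (13) to each term shows that switch trajectories of opposite sign satisfy
$$\|o-o'\|^2+4\Lambda(X+X')\ge3.\tag{15}$$

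### 4.6 Proof of Theorem 3

**The case $\mu>\mu_*$.** Put $z=y^*-x^*$ and $\mathcal V_k=\{i:d_{\mathcal G}(i,i^*)\ge k\}$. For $i\in\mathcal V_{k+1}$, the two initial values agree and $(\bar Qz)_i$ depends only on $z_{\mathcal V_k}$. The fixed point property in Lemma 9 and (10) give
$$\|z_{\mathcal V_{k+1}}\|\le\rho\|z_{\mathcal V_k}\|.$$
Together with Lemma 8, this proves (4).

Let $\mathcal B_l$ be the ball of radius $l$ about $i^*$. The same locality argument gives
$$\|(x^{l+1}-x^l)_{\mathcal B_1}\|\le\rho^l\|x^1_{\mathcal B_{l+1}}\|.$$
Comparison with $\ell_\xi$ bounds the norm and the control energy of $T_\xi(p)$ for $\xi\in\Omega$ and bounded $p$. Hence $\|x^*_{\mathcal B_1}\|\le K\sum_l\rho^l(\#\mathcal B_{l+1})^{1/2}$, which is bounded under polynomial growth. Since $x^*_{i^*}=T_{x_{0,i^*}}((\bar Qx^*)_{i^*})$, so is $\|u^*_{i^*}\|$. This proves (a).

**The case $\mu<\mu_*$.** Take $\gamma=1/4$, one input with index $0$, and switches with indices $1,\dots,L$. Add to the sum of their energies the coupling
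$$\theta\sum_{k=1}^{L-1}\|o_k-o_{k+1}\|^2-\theta\langle o_0,o_1\rangle.$$
Its matrix has norm $O(\theta)$ uniformly in $L$. Fix $\theta\in(0,1/(4\Lambda)]$ so that the network is admissible for all $L$. Put
$$Y=\sum_{k=0}^LX_k+\theta\sum_{k=1}^{L-1}\|o_k-o_{k+1}\|^2.$$
Up to a constant, the energy is $Y-\theta\langle o_0,o_1\rangle$. By (13), this is at least $\frac34Y-\theta\sigma_0\sigma_1-\theta/4$.

As a competitor, let the input follow one of its minimizers, and let all switches follow one common minimizer of sign $\sigma_0$. Its energy is at most $-3\theta/4$. Every optimal trajectory therefore satisfies
$$\tfrac34Y\le\theta\big(\sigma_0\sigma_1-\tfrac12\big).$$
Thus $\sigma_1=\sigma_0$ and $Y\le\theta$. By (15), a sign change between consecutive switches would imply $Y\ge3\theta$. Hence $\sigma_L=\sigma_0$.

Now compare optimal trajectories for the two initial values of the input. Applying (15) to the last switch gives $\|o_L-o_L'\|^2\ge3-8\Lambda\theta\ge1$. Its two trajectories thus differ by at least $1/|C|$. Finally, $X_0\le\theta$ bounds the control of the input. This proves (b), and (4) fails as $L\to\infty$.

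**The case $\mu=\mu_*$.** Suppose that (4) holds for some $S$ and $\rho<1$. We use switches from just below the threshold, and restore the bound $Q\succeq\mu I$ by a coupling that has a spectral gap.

*The network.* Put $\theta=(M-\mu)/12$. Choose $a>1$ with $a^4\le2$, $a^4\rho<1$ and $\varepsilon:=\theta(a-1)^2<\mu$. Take a switch with $\gamma=1/4$ for the spectral bounds $\mu-\varepsilon$ and $(\mu+M)/2$. By (8), its excess $X$ becomes convex after adding $\varepsilon\|\cdot\|^2$. Fix minimizers $\bar x_\pm$ of the two signs.

For $L\ge1$, choose integers $N_0,\dots,N_L$ with $r_k:=N_{k-1}/N_k\in[a^2,a^4]$ and with $N_L\ge1/(a^4-a^2)$ independent of $L$. Place $N_k$ switches on level $k$. For each pair of switches $x,x'$ on levels $k$ and $k+1$, add the cost $\theta N_{k+1}^{-1}\|x-x'\|^2$. For each switch on level $0$, add $\theta\|x-\bar x_\pm\|^2$.

The quadratic part of these costs is at most $6\theta I$. It is also at least $\varepsilon I$. Indeed, apply
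$$\|x-x'\|^2\ge(1-a)\|x\|^2+(1-1/a)\|x'\|^2$$
to every pair. A switch on level $k\ge1$ receives a coefficient of at least $\theta(1-a)+\theta r_k(1-1/a)\ge\varepsilon$. One on level $0$ receives $\theta(2-a)\ge\varepsilon$.

The network is therefore strict, with a margin independent of $L$. Replace the forcing $\theta\bar x_\pm$ of each switch on level $0$ by its own sources from Lemma 11. For small $\tau$, we obtain one strict unforced network with two initial values. Its optimal trajectories are unique by (8). By symmetry, all switches on level $k$ share one trajectory $z_k$.

*Transmission of the sign.* Compare with the trajectory in which all switches follow $\bar x_\pm$. By (12),
$$X(z_0)+\theta\|z_0-\bar x_\pm\|^2\le\tau(2+\|z_0\|^2+\|\bar x_\pm\|^2).$$
So the left side is $O(\tau)$, uniformly in $L$.

Set $z_{L+1}=z_L$ and $d_k=z_{k+1}-z_k$. For $1\le k\le L$, the trajectory $z_k$ minimizes
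$$X(y)+\theta r_k\|y-z_{k-1}\|^2+\theta\|y-z_{k+1}\|^2.$$
This function remains convex after subtracting $(\theta r_k+\theta-\varepsilon)\|y\|^2$. Compare with $y=z_{k-1}$, and use $\|d_{k-1}+d_k\|^2\le2\|d_{k-1}\|^2+2\|d_k\|^2$ and $\theta(r_k-1)\ge\varepsilon$. This gives
$$X(z_k)-\theta\|d_k\|^2+\varepsilon\|d_{k-1}\|^2\le X(z_{k-1})-\theta\|d_{k-1}\|^2.$$
Summation yields $\varepsilon\sum_k\|d_k\|^2\le X(z_0)$ and $X(z_k)\le X(z_0)+\theta\|d_k\|^2$. All these quantities are $O(\tau)$, uniformly in $k$ and $L$.

Fix $\tau$ small. By (15), every $z_k$ has the sign of $\bar x_\pm$, and the two trajectories on level $L$ differ by at least $1/|C|$.

*The contradiction.* Pass from one initial value to the other by changing one source at a time. This takes $O(N_0)=O(a^{4L})$ steps, each at distance at least $L$ from level $L$. At every step, (9) and $s=O(N_1)$ bound the norm of the mean trajectory of level $1$. A switch on level $0$, together with its sources, minimizes an energy of fixed size whose forcing is $\theta$ times this mean. So the controls of the sources are bounded independently of $L$.

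Summing (4) over the steps gives $1/|C|=O((a^4\rho)^L)$, which is false for large $L$. ∎

### 4.7 Proof of Theorem 4

**Part (a).** With the iterates (11), put
$$\Psi_i=A_{x_{0,i}}(x_i^l)+\langle x_i^l,(Qx^l)_i\rangle.$$
The trajectory $x^l_j$ depends only on data within distance $l-1$ of $j$. So $\Psi_i$ depends only on data within distance $l$ of $i$. Since $\sum_i\Psi_i=E(x^l)$, Lemma 9 gives (6).

For the neural network we need continuity. Let $\phi(\xi,p)$ be $\psi(\xi)$ plus the minimal value in the definition of $T_\xi(p)$. By (8), $\phi$ is finite and convex in $\xi$, hence continuous in $\xi$, and
$$\tfrac{M-\mu_*}2\|T_\xi(p)-T_{\xi'}(p)\|^2\le\phi(\xi,p)+\phi(\xi',p)-2\phi\big(\tfrac{\xi+\xi'}2,p\big).$$
With (10), this shows that $T_\xi(p)$ is jointly continuous. The function $\phi$ is concave in $p$ with supergradient $-2T_\xi(p)$, so it is jointly continuous too. Hence so is $A_\xi(T_\xi(p))$.

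By (6) and (9), a fixed $l$ gives error at most $\varepsilon s/2$. For degree at most $\Delta$, each $\Psi_i$ is a continuous function of boundedly many initial values and blocks of $Q$, all of which range over compact sets. As functions of the initial values, the $\Psi_i$ thus form a totally bounded family. By the universal approximation theorem, a finite list of ReLU networks approximates all of them within $\varepsilon/2$. Summing $s$ networks from this list proves the claim.

**Part (b).** Let $\mathsf A$ be a binary matrix with $k$ rows, at most three ones per row, and between one and $\Delta_0$ ones per column. For $z\in\{0,1\}^k$, let $\operatorname{viol}(z)$ be the least number of violated equations in the system $\mathsf Ab=z$ over $\mathbb F_2$.

*Encoding linear systems.* We claim that for all $\Delta_0$ and $\beta>0$ there are $\theta,K>0$ with the following property. Each such $\mathsf A$ has an admissible network of degree at most $K$, with $k\le s\le Kk$, and initial values $x_0(z)\in\Omega^s$ such that
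$$|V(x_0(z))-\alpha(z)-\theta\operatorname{viol}(z)|\le\beta\theta k.\tag{16}$$
Here $\alpha$ is affine with coefficients $O(k)$. Each $x_{0,i}(z)$ depends on at most one coordinate of $z$ and lies in a fixed finite set of rational vectors.

To see this, note that in integer arithmetic
$$\operatorname{viol}(z)=\min_{b,b',b''\text{ binary}}\ \sum_{j=1}^k\big((\mathsf Ab)_j+z_j-2b'_j-2b''_j\big)^2.$$
Write each binary variable as $(1+\sigma)/2$. Represent the variables $b,b',b''$ by switches and the $z_j$ by inputs. Terms that contain no switch are affine in $z$ and are absorbed into $\alpha$. A term linear in the sign of a switch is written as a product with a private input of sign $+1$.

What remains is $\mathcal H(\sigma)=\sum_{\{v,w\}}J_{vw}\sigma_v\sigma_w$ on at most $11k$ components, with no edge between two inputs. The degrees and the sums $\sum_w|J_{vw}|$ are bounded by a number $\Gamma$ that depends only on $\Delta_0$.

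Apply Proposition 14 with $\gamma=\beta/(11\Gamma)$, and couple the components by $\theta\sum_{\{v,w\}}J_{vw}\langle o_v,o_w\rangle$. Choose $\theta\le1/(\Gamma\Lambda)$, independently of $\mathsf A$, so small that the network is admissible. By (13), the coupling differs from $\theta\mathcal H(\sigma)$ by at most $\beta\theta k+\sum_vX_v$. Hence
$$V\ge\sum_v\min E_v+\theta\min\mathcal H-\beta\theta k,$$
where $\mathcal H$ is minimized over the signs of the switches. Choosing minimizers of the components with optimal signs gives the corresponding upper bound with $+\beta\theta k$. Since $\sum_v\min E_v$ is affine in $z$, this proves (16).

*Separable functions.* We use Gallager's (1963) theorem that regular low-density parity-check codes can have linear distance. It provides $c_0>0$ and, for infinitely many $k$, a $k\times(k/2)$ matrix $\mathsf A$ with three ones per row and six per column, in which any set of at most $c_0k$ rows is linearly independent over $\mathbb F_2$. We combine it with the indistinguishability argument for approximation lower bounds; see Bogdanov et al. (2016).

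Compare a uniformly random $z$ with $z=\mathsf Ab$ for uniformly random $b$. The two distributions agree on every set of at most $c_0k$ coordinates. If $\Psi$ is $c_0k$-separable and $c_0k\ge1$, then $\Psi(x_0(z))-\alpha(z)$ has the same mean under both.

Under the second distribution, $\operatorname{viol}=0$. A Hamming ball of radius $k/10$ has at most $2^{0.47k}$ points, and the image of $\mathsf A$ has at most $2^{k/2}$. So under the first distribution, the mean of $\operatorname{viol}$ is at least $k/20$ for large $k$. Using (16) with $\beta=1/80$, we obtain
$$\frac{\theta k}{20}\le2\sup_{\Omega^s}|V-\Psi|+\frac{\theta k}{40}.$$
The error is thus at least $\theta k/80$. Since $s\le Kk$, the first assertion follows.

*Neural networks.* We use Feige and Jozeph (2012, Theorem 3 and Section 2.3). They give $\beta_0>0$ and a family of clause structures, with three distinct variables per clause, for which the following holds. Suppose that circuits of polynomial size, given the signs of the literals, distinguish satisfiable formulas from those in which every assignment violates at least a fraction $\beta_0$ of the clauses. Then $\mathrm{NP}\subseteq\mathrm{P/poly}$. The circuits may depend arbitrarily on the clause structure.

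Replace each clause by seven equations over $\mathbb F_2$, one for each nonempty subset of its literals, stating that the subset sums to $1$. A satisfied clause violates exactly three of them, and an unsatisfied clause violates all seven.

Next apply the degree reduction of Papadimitriou and Yannakakis (1991). Give each occurrence of a variable its own copy. Impose equality between the copies along a graph of bounded degree in which every set of at most half the vertices has at least as many outgoing edges as elements. Setting all copies to their majority value never increases the number of violations, so the optimum is unchanged.

The resulting matrix $\mathsf A$ has bounded column weights and depends only on the clause structure. The signs of the literals determine $z$. The number $k$ of rows is at most a constant times the number of clauses. The two cases are therefore separated by a gap of at least $\beta_1k$ in $\operatorname{viol}(z)$, for a constant $\beta_1>0$.

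Apply (16) with $\beta=\beta_1/8$, and let $cK\le\theta\beta_1/8$. An approximation of $V$ with error $cs$ then determines $\operatorname{viol}(z)$ within $\beta_1k/4$, which decides between the two cases. A ReLU network of polynomial size can be evaluated exactly at $x_0(z)$ by a circuit of polynomial size. Sufficiently accurate rational approximations of $\theta$ and $\alpha$ can be built into that circuit. Hence $\mathrm{NP}\subseteq\mathrm{P/poly}$. Taking the smaller $c$ and the larger $K$ from the two constructions completes the proof. ∎

## 5. Examples

Linear agents have $\mu_*=0$. By Lemma 7, $\mu_*=\infty$ whenever $f(\xi)-F\xi\notin\operatorname{im}B$ for some $\xi$, that is, whenever a nonlinearity enters an unactuated equation. We now treat two mechanical systems with state $(y,\dot y)$ and scalar control. Both satisfy Assumption 2, because a feedback cancels the nonlinearity.

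**Vehicles with drag.** Let $\ddot y+d(\dot y)=u$, where $d$ has a locally Lipschitz derivative and $v\,d(v)\ge0$. Put $k=\max\{0,-\frac12\operatorname{ess\,inf}(d^2)''\}$. We claim that
$$\mu_*=R\big(\sqrt{1+k}-1\big)^2.\tag{17}$$

For a trajectory starting at the origin,
$$\int_0^tu^2=\int_0^t\big(\ddot y^2+d(\dot y)^2\big)+2\int_0^{\dot y(t)}d(v)\,dv,$$
and the last term is nonnegative. So $A_0$ is finite exactly for $y$ in the Sobolev space $H_0^2(0,\infty)$, where it equals $R\int_0^\infty\ddot y^2+d(\dot y)^2\,dt$.

For finite $k$, the function $A_0+\nu\|\cdot\|^2$ is the sum of the convex functional $R\int d(\dot y)^2+k\dot y^2\,dt$ and the quadratic form
$$\int_0^\infty R\ddot y^2+(\nu-Rk)\dot y^2+\nu y^2\,dt.$$
By Plancherel's theorem, this form is nonnegative if $R\omega^4+(\nu-Rk)\omega^2+\nu\ge0$ for all real $\omega$. That condition is equivalent to $\nu\ge R(\sqrt{1+k}-1)^2$.

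Conversely, let $\nu$ be smaller than the right side of (17), where $k=\infty$ is allowed. Choose a point $\bar v$ at which $k'=-\frac12(d^2)''(\bar v)>0$ exists and satisfies $\nu<R(\sqrt{1+k'}-1)^2$. The form with $k'$ in place of $k$ is negative at some $\varphi\in C_c^\infty(0,\infty)$. Take $y\in C_c^\infty(0,\infty)$ with $\dot y=\bar v$ on the support of $\varphi$. The second variation at $y$ in the direction $\varphi$ is negative, which proves (17).

The vehicle of Grüne and Sperl (2026) has $d(v)=\beta v+\kappa v|v|$ with $\beta,\kappa\ge0$. Here $d^2$ is convex, so $\mu_*=0$. Their chain therefore has decaying sensitivity at every initial value in $\Omega^s$, with a constant prefactor. For the saturating drag $d(v)=3\tanh v$, one finds $k=3$ and $\mu_*=R$. In this case uniform decay holds exactly when $\mu$ exceeds the control weight.

**Pendulums.** Let $\ddot y+\alpha\sin y=u$ with $\alpha>0$. For $y,\varphi\in C_c^\infty(0,\infty)$, half the second variation of $A_0$ is
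$$R\int_0^\infty(\ddot\varphi+\alpha\varphi\cos y)^2-\alpha(\ddot y+\alpha\sin y)\,\varphi^2\sin y\;dt.$$
Fix $\varphi\ne0$, and let $y=\pi+\omega^{-1/2}\sin\omega t$ on its support. Then $\ddot y\sin y=\omega\sin^2\omega t+O(1)$ there, so the integral tends to $-\infty$ as $\omega\to\infty$. Thus $\mu_*=\infty$ for every $\alpha>0$. Theorems 3(b) and 4(b) apply to pendulums for all spectral bounds, however weak the nonlinearity is.

## 6. Conclusion

For identical control-affine agents satisfying Assumption 2 and coupled by a quadratic cost, the convexity defect $\mu_*$ of one agent decides whether all networks with given spectral bounds behave locally. Sensitivities decay uniformly and exponentially at all optimal trajectories exactly if $\mu>\mu_*$. The value functions admit uniform separable approximations exactly if $\mu\ge\mu_*$.

The counterexamples also belong to every larger class that allows coupled dynamics or more general costs. Below the threshold, a decay theorem must therefore use further information, such as the particular graph or a restriction on the reference trajectories. Identifying the weakest such conditions remains open.
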